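\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\fr}{\operatorname{fr}}
\begin{document}

\title{\LARGE Exact Asymptotic Rates of Variable-Length Feedback Codes under a Strict Delay Constraint over Channels with Positive Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider variable-length feedback (VLF) codes that use feedback only to stop, may decode every $d$ symbols, and must finish within $L=dl$ symbols. Kim, Sung, and Le-Ngoc showed that their average transmission rate (ATR) can reach $C-O(1/l)$, where $C$ is the capacity. For every discrete memoryless channel (DMC) with dispersion $V>0$ and error probability $\epsilon<1/2$, we replace this bound by two exact asymptotic results. First, for messages of $CL-a\sqrt{VL}$ nats, with $a$ above the feasibility threshold, the optimal ATR tends to $C/\theta>C$, where $\theta$ is the value of a Brownian optimal stopping problem. The proof builds codes whose receiver measures the information density before it can decode, at a cost of $o(\sqrt L)$ nats. If all capacity-achieving inputs have the same dispersion, full feedback does not raise this limit. Second, when the message size is free and $\log(l/\epsilon)=o(\min\{d,\sqrt L\})$, we find the exact coefficient of $1/l$ in the gap to $C/(1-\epsilon)$.
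\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{block} code of length $L$ and error probability $\epsilon<1/2$ carries at most $CL-\sqrt{VL}\,\Phi^{-1}(1-\epsilon)+O(\log L)$ nats~\cite{PPV10}. Polyanskiy \textit{et al.}~\cite{PPV11} showed that the square-root loss disappears if the receiver may stop the transmission and only the mean delay is limited. They also showed that stopping at time zero with probability close to $\epsilon$ raises the limiting rate to $C/(1-\epsilon)$, which is optimal. Yavas~\cite{Yavas} recently found the second-order term for full feedback.

Several works restrict the decoding time. Chen \textit{et al.}~\cite{Chen} bounded the cost of a decoding period $d$ by $O(d)$ nats for codes with a termination symbol. Altu\u{g} \textit{et al.}~\cite{Altug} studied probabilistic delay guarantees, and codes with a few optimized decoding times were analyzed in \cite{YKE,Yang}. Kim \textit{et al.}~\cite{Kim} imposed both a period $d$ and a deadline $L=dl$. Their main theorem states that the maximum ATR satisfies
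\begin{equation}\label{eq:kim}
C-\mathcal T^*(l,d,\epsilon)\le O(1/l).
\end{equation}
Their codes carry $CL-\Theta(\sqrt L)$ nats, so the deadline is missed with non-vanishing probability. No converse was given. For $\log M=CL-a\sqrt{VL}$, the best limiting ATR we can extract from these works is $C\Phi(a)/(1-\epsilon)$, obtained by mixing a block code with a stop at time zero.

In this letter, we sharpen \eqref{eq:kim} in two ways for DMCs with $V>0$ and $\epsilon<1/2$. Theorem~1 gives the exact limiting ATR for each $a>\Phi^{-1}(1-\epsilon)$, as $l\to\infty$ with $d$ fixed or growing. The limit is strictly larger than $C\Phi(a)/(1-\epsilon)$. To attain it, the receiver abandons transmissions that are unlikely to finish in time. The difficulty is that this likelihood is governed by the information density, which depends on the unknown codeword. Lemma~1, our main tool, makes that quantity observable at no second-order cost. Theorem~2 optimizes the message size and gives the exact $1/l$ term of $\mathcal T^*$ when $\log(l/\epsilon)=o(\min\{d,\sqrt L\})$.

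Diffusion limits of the information density were used by Wagner \textit{et al.}~\cite{WSA} for fixed-length feedback codes. They proved that feedback does not improve the second-order rate when all capacity-achieving inputs have the same dispersion. The converse of Theorem~1 is a counterpart with stopping.

Logarithms are natural. $Z$ is standard normal with distribution function $\Phi$, $x^+=\max\{x,0\}$, $\fr(x)=x-\lfloor x\rfloor$, and $\Rightarrow$ denotes convergence in law.

\section{Problem Statement}
\textit{Channel:} The DMC $P(y|x)$ has finite alphabets $\mathcal A$ and $\mathcal B$ and capacity-achieving output distribution $Q$. The information density $i(x;y)=\log\frac{P(y|x)}{Q(y)}$ extends additively to strings. Let $I(x)\le C$ and $v(x)$ be its mean and variance given the input $x$. The set $\Pi$ of capacity-achieving inputs consists of the $P_X$ that induce $Q$ and are supported on $\{x:I(x)=C\}$. Let $V$ and $\bar V$ be the minimum and maximum over $\Pi$ of the dispersion $\sum_xP_X(x)v(x)$. We assume $V>0$ throughout.

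\textit{$(l,d)$ VLF code:} As in \cite{Kim}, a code for an equiprobable message $W\in\{1,\dots,M\}$ consists of
\begin{enumerate}[\quad 1)]
\item common randomness $U$;
\item channel inputs $X_n=f_n(U,W)$;
\item a stopping time $\tau\in\{0,d,\dots,L\}$ of the filtration generated by $(U,Y^n)$, where $L=dl$;
\item an estimate $\widehat W=g(U,Y^\tau)$.
\end{enumerate}
With \textit{full feedback}, $f_n$ may also depend on $Y^{n-1}$. Following \cite{PPV11}, we allow $\tau=0$. Theorem~2 uses this convention. Theorem~1 does not depend on it, because $d=o(L)$.

\textit{Optimization problem:} For $0<\epsilon<1/2$, let
\begin{equation*}
\mathcal T(l,d,\epsilon;M)=\sup\frac{\log M}{\E[\tau]}\quad\text{s.t. }\Pp[\widehat W\ne W]\le\epsilon,
\end{equation*}
and let $\mathcal T^*(l,d,\epsilon)=\sup_{M\ge2}\mathcal T(l,d,\epsilon;M)$.

\textit{Limiting problem:} A pair $(B,\sigma)$ is \textit{admissible} if, for some filtration $(\mathcal H_t)_{0\le t\le1}$, $\sigma\le1$ is a stopping time and $B$ is a continuous martingale with $B_0=0$ whose quadratic variation is $\mathcal H_0$-measurable and has slope in $[1,\bar V/V]$. By L\'evy's characterization, the increments of $B$ are conditionally normal. If $\bar V=V$, for instance if $\Pi$ is a singleton, $B$ is a standard Brownian motion. Define
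\begin{equation}\label{eq:theta}
\theta(a,\epsilon)=\inf\E[\sigma]\quad\text{s.t. }\Pp[\sigma=1,B_1\ge-a]\ge1-\epsilon,
\end{equation}
where the infimum is over admissible pairs.

\section{Achievability Analysis}
An \textit{ensemble} for $P_X\in\Pi$ is a random distribution $\mu$ on $\mathcal A^n$ with mean $P_X^n$. Given $\mu$, draw $X^n$ from $\mu$, let $Y^n$ be the channel output, and put
\begin{equation*}
S=i(X^n;Y^n),\qquad R=\log\frac{\mu P^n(Y^n)}{Q^n(Y^n)},
\end{equation*}
where $\mu P^n$ is the output distribution induced by $\mu$. Unconditionally, $S$ is a sum of i.i.d.\ terms. A codebook drawn from $\mu$ has information density $S-R$, so $R$ is the loss caused by the structure of $\mu$. The next lemma shows that a negligible loss suffices to reveal $S$.

\textit{Lemma 1:} For each $P_X\in\Pi$, there are ensembles $\mu_n$ on $\mathcal A^n$ and estimates $\hat S_n$, depending only on $(\mu_n,Y^n)$, such that
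\begin{equation*}
R_n/\sqrt n\to0\quad\text{and}\quad(\hat S_n-S_n)/\sqrt n\to0
\end{equation*}
in probability.

\textit{Proof:} We alternate two operations. Their effect is to clip a far lower tail of $R$ repeatedly, which shrinks $R$ much faster than it decorrelates $R$ from $S$.

The first operation is the \textit{product} of independent ensembles on consecutive blocks. It adds their independent pairs $(S,R)$.

The second is the \textit{mixture} $\mu'=M_0^{-1}\sum_{k=1}^{M_0}\mu^{(k)}$ of independent copies of $\mu$, as in superposition coding~\cite{Cover} and channel resolvability~\cite{HV}. By symmetry, we may compute the law of its pair $(S',R')$ by drawing $X^n$ from $\mu^{(1)}$. Then $S'=S$ and $e^{R'}=e^R/M_0+\Lambda$, where $\Lambda\ge0$ collects the other copies. These are independent of $Y^n$ and have mean $P_X^n$, so $\E[\Lambda]\le1$. Also $\E[e^{-R'}]\le1$, since $R'$ is a log-likelihood ratio under the true law. Write
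\begin{equation}\label{eq:clip}
R'=(R-\log M_0)^++\varepsilon.
\end{equation}
Then $e^{\varepsilon}\le1+\Lambda$ and $e^{-\varepsilon}\le1+e^{-R'}$. Hence $\E[e^{|\varepsilon|}]\le4$.

Let $v$ be the dispersion of $P_X$. Fix $u\ge2$ and let $\beta^2$ be the variance of $(Z+u)^+$. We claim that, for each integer $m\ge0$, there are ensembles for which $b_n=\E[R_n]$ satisfies $b_n/\sqrt n\to\infty$ and
\begin{equation}\label{eq:ind}
\frac{(S_n-Cn,\;R_n-b_n)}{\sqrt{vn}}\Rightarrow(Z,\beta^mZ_m)
\end{equation}
with bounded fourth moments. Here $Z$ and $Z_m$ are jointly normal, each is standard, and their correlation is $(\Phi(u)/\beta)^m$.

For $m=0$, take the point mass at a string drawn from $P_X^n$, so that $R_n=S_n$. Assume the claim for $m$, and mix $M_0=\lceil\exp(b_n-u\beta^m\sqrt{vn})\rceil$ copies. By \eqref{eq:clip},
\begin{equation}\label{eq:mixed}
\frac{(S_n-Cn,\;R_n')}{\sqrt{vn}}\Rightarrow\big(Z,\beta^m(Z_m+u)^+\big).
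\end{equation}
The fourth moments remain bounded, so the means and covariances converge. The second coordinate of the limit has standard deviation $\beta^{m+1}$. Since $\E[Z(Z+u)^+]=\Phi(u)$, its correlation with the first is $(\Phi(u)/\beta)^{m+1}$.

For length $n$, now take the product of $r=\lfloor\sqrt n\rfloor$ such mixtures of length $r$, followed by the fixed distribution $P_X^{n-r^2}$. The last factor adds zero to $R$ and a centered sum of $O(\sqrt n)$ terms to $S-Cn$. Lyapunov's central limit theorem gives \eqref{eq:ind} for $m+1$, again with bounded fourth moments. The new $b_n$ is of order $r^{3/2}\gg\sqrt n$. This proves the claim.

It remains to choose $m$. Let $q=\Phi(-u)$ and $h=(-Z-u)^+$, so that $(Z+u)^+=Z+u+h$. We have $\E[Zh]=-q$. Moreover, $\Pp[h>t]\le qe^{-ut}$, so $\E[h^2]\le2q/u^2$. Therefore
\begin{equation*}
\beta^2\le1-2q+\frac{2q}{u^2}\le1-\frac{3q}2,\qquad
\frac{\beta^2}{\Phi(u)^2}\le1+\frac{3q}{u^2}.
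\end{equation*}
For $m=\lceil u/q\rceil$, these bounds give
\begin{equation}\label{eq:two}
\beta^m\le e^{-3u/4},\qquad(\Phi(u)/\beta)^m\ge e^{-3/u}.
\end{equation}
Use the mixture in \eqref{eq:mixed} with the estimate $\hat S_n=Cn+\beta^{-m}R_n'-u\sqrt{vn}$. Then
\begin{equation*}
\frac{(R_n',\;\hat S_n-S_n)}{\sqrt{vn}}\Rightarrow\big(\beta^m(Z_m+u)^+,\ \max\{Z_m,-u\}-Z\big).
\end{equation*}
By \eqref{eq:two}, this limit tends to $(0,0)$ in probability as $u\to\infty$. Letting $u$ grow sufficiently slowly with $n$ proves the lemma.\hfill$\blacksquare$

We use Lemma~1 to specify a code. Fix an integer $J$, numbers $w_1,\dots,w_J\in[1,\bar V/V]$, and thresholds $c_0\in\{\pm\infty\}$ and $c_1,\dots,c_{J-1}\in[-\infty,\infty]$.

\textit{Codebook:} Cut the $L$ channel uses into $J$ segments at the times $k_j=d\lfloor jl/J\rfloor$. Since $\Pi$ is convex, it contains an input with dispersion $w_jV$. Take the corresponding ensemble of Lemma~1 for segment $j$, independently over $j$, and let $\mu$ be the product. Draw $M$ codewords independently from $\mu$. The variable $U$ consists of these ensembles and the codewords.

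\textit{Encoder:} Codeword $W$ is sent until the stop signal arrives.

\textit{Decoder:} At time $k_j$, the decoder forms the estimate $\hat S^{(j)}$ for segment $j$ and sets
\begin{equation*}
\hat\xi_j=\big(\hat S^{(j)}-C(k_j-k_{j-1})\big)/\sqrt{VL}.
\end{equation*}
It stops with an arbitrary guess at the first $k_j$, $0\le j<J$, for which $\hat\xi_1+\dots+\hat\xi_j<c_j$. If it reaches time $L$, it outputs a message, if there is one, whose codeword $x^L$ satisfies
\begin{equation}\label{eq:test}
\log\frac{P^L(Y^L|x^L)}{\mu P^L(Y^L)}\ge\log M+\log L.
\end{equation}

\textit{Lemma 2:} Fix $\epsilon\in(0,1/2)$ and $a>\Phi^{-1}(1-\epsilon)$. Let $l\to\infty$, let $d=d(l)$ be arbitrary, and suppose that
\begin{equation}\label{eq:size}
\log M=CL-a\sqrt{VL}+o(\sqrt L).
\end{equation}
Then $\liminf\mathcal T(l,d,\epsilon;M)\ge C/\theta(a,\epsilon)$.

\textit{Proof:} To analyze the code above, imagine that the whole codeword is sent. By Lemma~1, $(\hat\xi_j)\Rightarrow(\xi_j)$, where the $\xi_j$ are independent centered normals with variances $w_j/J$. For the true codeword, the left side of \eqref{eq:test} is $\sum_j(S^{(j)}-R^{(j)})$. This differs from $CL+\sqrt{VL}\sum_j\hat\xi_j$ by $o(\sqrt L)$ in probability. By Markov's inequality, some wrong codeword satisfies \eqref{eq:test} with probability at most $1/L$. The code therefore asymptotically achieves the success probability and normalized mean delay of the same threshold rule applied to $(\xi_j)$. For that rule, success means reaching step $J$ with $\sum_j\xi_j\ge-a$.

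Let $\mathcal K$ be the set of $(p,t)\in\mathbb R^2$ for which some sequence of codes has $\liminf\Pp[\widehat W=W]\ge p$ and $\limsup\E[\tau]/L\le t$. It is closed by a diagonal argument and convex by common randomness. It is also preserved by decreasing $p$ or increasing $t$.

Take an admissible pair, and put $p_0=\Pp[\sigma=1,B_1\ge-a]$ and $t_0=\E[\sigma]$. We show that $(p_0,t_0)\in\mathcal K$. Rounding $\sigma$ up to a multiple of $1/J$ does not decrease $p_0$ and adds at most $1/J$ to $t_0$. We may thus assume that $J\sigma$ is an integer. By convex separation, it suffices to prove
\begin{equation}\label{eq:sep}
\lambda p_0-\lambda't_0\le\sup_{(p,t)\in\mathcal K}(\lambda p-\lambda't),\qquad\lambda,\lambda'\ge0.
\end{equation}
Given $\mathcal H_0$, the increments of $B$ on the grid are distributed as $(\xi_j)$ for some $w=(w_j)$, each independently of the past. For fixed $w$, let $h_J(x)=\lambda1\{x\ge-a\}$ and
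\begin{equation}\label{eq:dp}
h_{j-1}(x)=\big(\E[h_j(x+\xi_j)]-\lambda'/J\big)^+.
\end{equation}
Backward induction gives $\lambda p_0-\lambda't_0\le\sup_wh_0(0)$. Each $h_j$ is nondecreasing, so $h_0(0)$ is attained by a threshold rule. The pair of every such rule lies in $\mathcal K$, which proves \eqref{eq:sep}.

Finally, the rule with $w_j=1$ that never stops early gives $(\Phi(a),1)\in\mathcal K$. If $p_0\ge1-\epsilon$, mixing in this point with weight $\eta>0$ yields $p>1-\epsilon$ and $t\le t_0+\eta$. The error constraint then holds for all large $l$. Since $\log M\sim CL$, the lemma follows.\hfill$\blacksquare$

When $M$ is free, the cost of periodic decoding is described by
\begin{equation*}
\psi(s)=\min_{z\in\mathbb R}\E[\fr(z+sZ)],\qquad s>0.
\end{equation*}

\textit{Lemma 3:} The minimum is positive and is attained in $[0,1/2]$. The function $\psi(s)$ is nondecreasing and $\psi(s)/s$ is nonincreasing. Moreover, $\psi(s)\to1/2$ as $s\to\infty$, and $\psi(s)\sim s\sqrt{2\log(1/s)}$ as $s\to0$.

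\textit{Proof:} Let $Z'\in[-1/2,1/2)$ equal $sZ$ modulo one. For $0\le z\le1/2$,
\begin{equation}\label{eq:psi}
\E[\fr(z+sZ)]=z+\tfrac12\Pp[|Z'|>z],
\end{equation}
and the value at $-z$ is one minus this. The wrapped normal density decreases on $[0,1/2]$, by Jacobi's triple product. Hence \eqref{eq:psi} lies in $(0,1/2]$, which proves the first assertion. Conditioning on an added independent normal shows that $\psi$ is nondecreasing.

Putting $z=sy$ shows that $\psi(s)/s$ is the minimum over $y\ge0$ of
\begin{equation*}
y+\frac1{2s}\Big(1-\sum_{j\in\mathbb Z}\Pp[|Z-j/s|\le y]\Big)^+.
\end{equation*}
This is nonincreasing in $s$, because each probability is nondecreasing in $s$.

As $s\to\infty$, $Z'$ becomes uniform and \eqref{eq:psi} tends to $1/2$ uniformly in $z$. As $s\to0$, put $z_s=s\sqrt{2\log(1/s)}$. The last term of \eqref{eq:psi} is at most $s$ at $z=z_s$. It is at least $s^{(1-\eta)^2+o(1)}\gg z_s$ for $z\le(1-\eta)z_s$. Thus $\psi(s)\sim z_s$.\hfill$\blacksquare$

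\textit{Lemma 4:} Fix $\epsilon_0<1/2$. Let $l\to\infty$, and let $d=d(l)$ and $\epsilon=\epsilon(l)\in(0,\epsilon_0]$ satisfy
\begin{equation}\label{eq:regime}
\log(l/\epsilon)=o(\min\{d,\sqrt L\}).
\end{equation}
With $s=\sqrt{VL}/(Cd)$,
\begin{equation*}
\mathcal T^*(l,d,\epsilon)\ge\frac C{1-\epsilon}\Big(1-(1+o(1))\frac{\psi(s)}l\Big).
\end{equation*}

\textit{Proof:} Lemma~3 gives $\psi(s)\ge\psi(1)\min\{1,s\}$. Hence both $\log(L/\epsilon)$ and $d/\sqrt L$ are $o(d\psi(s))$.

Let $r=K\sqrt{L\log(L/\epsilon)}=o(L)$, with $K$ a large constant, and let $k_0$ be the largest multiple of $d$ not exceeding $L-r$. Put $s_0=\sqrt{Vk_0}/(Cd)\le s$. Let $z\in[0,1/2]$ attain $\psi(s_0)$, and set $n=k_0-zd\sim L$.

Use the threshold code of \cite{PPV11,Kim}, with $M=\lfloor\epsilon L^{-2}e^{Cn}\rfloor$ codewords drawn i.i.d.\ from an input in $\Pi$ with dispersion $V$. It stops at the first attempt at which some information density reaches $Cn$, or else at $L$. For a wrong codeword, the exponentiated information density is a mean-one martingale, so it reaches $e^{Cn}$ with probability at most $e^{-Cn}$. Together with Hoeffding's inequality for the true density $S_L$, this bounds the error probability by $2\epsilon L^{-2}$. Also,
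\begin{equation*}
\E[\tau]\le d\sum_{j=0}^{l-1}\Pp[S_{jd}<Cn].
\end{equation*}
Replace the $j$th term by $\Pp[j<n/d-s_0Z]$. If $|jd-n|\ge r$, the error is $O(L^{-2})$. If $jd=k_0$, it is $O(L^{-1/2})$ by the Berry--Esseen theorem. Other terms exist only if $d<2r$. There are then $O(r/d)$ of them, each with $|jd-k_0|\le2r$ and hence with error $O(r/L)$. Since $\lceil x\rceil=x+\fr(-x)$,
\begin{align*}
\E[\tau]&\le d\,\E\big[\lceil n/d-s_0Z\rceil^+\big]+O(r^2/L+d/\sqrt L)\\
&\le n+(1+o(1))\,d\psi(s).
\end{align*}
Run this code with probability $(1-\epsilon)/(1-2\epsilon L^{-2})$, and otherwise stop at time zero. As $\log M=Cn-o(d\psi(s))$, the bound follows.\hfill$\blacksquare$

\section{Converse Analysis}
Consider any code, possibly with full feedback. Let the encoder keep running after $\tau$, sending a fixed symbol after time $L$. Let $\mathcal F_k$ be generated by $(U,W,Y^k)$. Then
\begin{equation*}
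N_k=\sum_{j\le k}\big(i(X_j;Y_j)-I(X_j)\big)
\end{equation*}
is a martingale with bounded increments. Put $G_k=Ck+N_k$. We measure the departure of the inputs from $\Pi$ by $H_k=H_k'+H_k''$, where
\begin{equation*}
H_k'=\sum_{j\le k}(C-I(X_j)),\quad H_k''=\Big\|\sum_{j\le k}(P(\cdot|X_j)-Q)\Big\|_1.
\end{equation*}
For each $\eta>0$ there is a $\delta>0$ such that, whenever $0\le j<k\le m$ and $H_j,H_k\le\delta m$,
\begin{equation}\label{eq:var}
V(k-j)-\eta m\le\sum_{j<r\le k}v(X_r)\le\bar V(k-j)+\eta m.
\end{equation}
To see this, divide the symbol counts in $(j,k]$ by $m$. The resulting measure $\pi$ has mass at most one and satisfies
\begin{equation*}
\sum_x\pi(x)(C-I(x))+\Big\|\sum_x\pi(x)(P(\cdot|x)-Q)\Big\|_1\le2\delta.
\end{equation*}
The left side vanishes only on multiples of elements of $\Pi$, so \eqref{eq:var} follows by compactness.

The next lemma uses output distributions indexed by types, in the manner of \cite{Hayashi}.

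\textit{Lemma 5:} There are constants $c,K>0$, depending only on the channel, such that for each integer $m\ge2$ the following holds with probability at least $1-m^{-2}$. We have $|N_k|\le K\sqrt{m\log m}$ for all $k\le m$, and if $\widehat W=W$ and $\tau\le m$, then
\begin{equation}\label{eq:conv}
G_\tau\ge\log M+\frac cm\max_{k\le\tau}H_k^2-K\log m.
\end{equation}

\textit{Proof:} Given $U$, the stopped output strings form a prefix-free set, and each is decoded to one message. Summing over them shows that, for any distribution $\tilde Q$ on $\mathcal B^m$ and $\zeta>0$,
\begin{equation*}
\Pp\big[\widehat W=W,\,\tau\le m,\,P^\tau(Y^\tau|X^\tau)\le\zeta M\tilde Q(Y^\tau)\big]\le\zeta.
\end{equation*}
Apply this to every $\tilde Q=T^k\times Q^{m-k}$, where $0\le k\le m$ and $T$ is a type of length $k$, with $\zeta=\frac12m^{-2}(m+1)^{-|\mathcal B|-1}$. Let $T_k$ be the type of $Y^k$. Outside an event of probability $m^{-2}/2$, correct decoding by time $m$ then implies
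\begin{equation*}
G_\tau-H_\tau'-kD(T_k\|Q)\ge\log M-O(\log m)
\end{equation*}
for every $k\le\tau$.

By Azuma's inequality, outside another event of probability $m^{-2}/2$, both $|N_k|$ and $\|kT_k-\sum_{j\le k}P(\cdot|X_j)\|_1$ are $O(\sqrt{m\log m})$ for all $k\le m$. Pinsker's inequality then gives $kD(T_k\|Q)\ge(H_k'')^2/(4m)-O(\log m)$. Finally, $H_\tau'\ge H_k'\ge(H_k')^2/(Cm)$.\hfill$\blacksquare$

\textit{Theorem 1:} Consider a DMC with $V>0$, and fix $\epsilon\in(0,1/2)$ and $a>\Phi^{-1}(1-\epsilon)$. Let $l\to\infty$, let $d=d(l)$ be arbitrary, and let $M$ satisfy \eqref{eq:size}. Then
\begin{equation}\label{eq:main}
\lim\mathcal T(l,d,\epsilon;M)=\frac C{\theta(a,\epsilon)},
\end{equation}
and
\begin{equation}\label{eq:strict}
C<\frac{C\Phi(a)}{1-\epsilon}<\frac C{\theta(a,\epsilon)}<\frac C{1-\epsilon}.
\end{equation}
If $\bar V=V$, then \eqref{eq:main} also holds with full feedback.

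\textit{Proof:} By Lemma~2, \eqref{eq:main} follows if every sequence of codes with error at most $\epsilon$ has $\liminf\E[\tau]/L\ge\theta(a,\epsilon)$. Pass to a subsequence attaining the lower limit.

Let $\nu$ be the first $k$ with $H_k>L^{4/5}$. Let $N'$ agree with $N$ up to time $\nu$ and take independent fair steps $\pm\sqrt V$ afterwards; add these steps to the filtration. Fix $J$, and define
\begin{equation*}
B^L_t=N'_{\lfloor tL\rfloor}/\sqrt{VL},\qquad\sigma^L=\lceil J\tau/L\rceil/J.
\end{equation*}
Then $\sigma^L$ is a stopping time of $(\mathcal F_{\lfloor tL\rfloor})$. Let $A^L$ be the predictable quadratic variation of $B^L$. Since $H_k\le L^{4/5}+O(1)$ for $k\le\nu$, \eqref{eq:var} gives, uniformly in $t<t'$,
\begin{equation*}
t'-t-o(1)\le A^L_{t'}-A^L_t\le(\bar V/V)(t'-t)+o(1).
\end{equation*}
Azuma's inequality also gives $\E[(N_k'-N_j')^4]=O((k-j)^2)$. By Kolmogorov's tightness criterion, along a further subsequence $(B^L,A^L,\sigma^L)\Rightarrow(B,A,\sigma)$, with $B$ and $A$ continuous.

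Let $\mathcal H_t$ be generated by the whole path $A$ and by $B_{t'}$ and $1\{\sigma\le t'\}$ for $t'\le t$. For a VLF code, $A^L$ is a function of $(U,W)$ and so is $\mathcal F_0$-measurable. With full feedback and $\bar V=V$, the limit $A_t=t$ is deterministic. In both cases the martingale identities for $B^L$ and $(B^L)^2-A^L$ pass to the limit with respect to $(\mathcal H_t)$, because fourth moments are bounded. Thus $(B,\sigma)$ is admissible.

Apply Lemma~5 with $m=L$. On its event, correct decoding implies $\max_{k\le\tau}H_k=O(L^{3/4}\log^{1/4}L)$, so $\nu>\tau$ for large $L$. It also implies
\begin{equation*}
N'_\tau\ge C(L-\tau)-(a+o(1))\sqrt{VL}.
\end{equation*}
Hence $L-\tau=O(\sqrt{L\log L})$, $\sigma^L=1$, and $N'_\tau\ge-(a+o(1))\sqrt{VL}$. By Doob's inequality, the oscillation of $N'$ over the last $O(\sqrt{L\log L})$ steps is $o(\sqrt L)$ in probability. The portmanteau theorem now gives
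\begin{equation}\label{eq:feas}
\Pp[\sigma=1,B_1\ge-a]\ge1-\epsilon.
\end{equation}
Therefore $\lim\E[\tau]/L\ge\E[\sigma]-1/J\ge\theta(a,\epsilon)-1/J$. Letting $J\to\infty$ proves \eqref{eq:main}.

The first inequality in \eqref{eq:strict} is the assumption on $a$. For the second, let $B$ be a standard Brownian motion. Stop at time $1/2$ on the event $F=\{B_{1/2}<-x\}$, and at time $1$ otherwise. The success probability and mean time are
\begin{equation}\label{eq:check}
p=\Phi(a)-\Pp[F,B_1\ge-a],\qquad t=1-\Pp[F]/2.
\end{equation}
For large $x$, we have $p\ge1-\epsilon$ and $\Pp[B_1\ge-a|F]<\Phi(a)/2$, so $p/t>\Phi(a)$. Use this rule with probability $(1-\epsilon)/p$, and otherwise stop at zero. This gives $\theta(a,\epsilon)<(1-\epsilon)/\Phi(a)$.

For the third inequality, any admissible pair satisfying \eqref{eq:feas} has $\Pp[\sigma>1/2,B_{1/2}\le0]\ge1/2-\epsilon$. On this event, $B_1<-a$ has conditional probability at least $\Phi(-\sqrt2a)$ given $\mathcal H_{1/2}$. Hence $\E[\sigma]\ge1-\epsilon+\frac12(\frac12-\epsilon)\Phi(-\sqrt2a)$.\hfill$\blacksquare$

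Theorem~1 gives the cost of the deadline at a prescribed message size. The next theorem gives the cost of the decoding period when that size is optimized.

\textit{Theorem 2:} Consider a DMC with $V>0$, and fix $\epsilon_0<1/2$. Let $l\to\infty$, and let $d=d(l)$ and $\epsilon=\epsilon(l)\in(0,\epsilon_0]$ satisfy \eqref{eq:regime}. With $s=\sqrt{Vl/(C^2d)}$,
\begin{equation}\label{eq:period}
\mathcal T^*(l,d,\epsilon)=\frac C{1-\epsilon}\Big(1-(1+o(1))\frac{\psi(s)}l\Big).
\end{equation}

\textit{Proof:} Lemma~4 is the lower bound. For the upper bound, take any sequence of VLF codes with $M\ge2$ and error at most $\epsilon$, and put $n=(\log M)/C$.

A guess at time zero fails with probability at least $1/2$, so $\E[\tau]\ge(1-2\epsilon_0)d$. Codes with $n\le(1/2-\epsilon_0)d$ thus have ATR at most $C/2$ and can be discarded. For the others, $d=O(n)$ and $n\to\infty$. Lemma~5 with $m=L$ gives $n\le(1+o(1))L$.

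Put $s_n=\sqrt{Vn}/(Cd)$. By \eqref{eq:regime} and Lemma~3, we have $\log n=o(d\psi(s_n))$ and $\psi(s_n)/n\ge(1-o(1))\psi(s)/L$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E[\tau]\ge(1-\epsilon)\big(n+(1-o(1))\,d\psi(s_n)\big).
\end{equation}

Fix a small $\eta>0$, with $\delta$ as in \eqref{eq:var}. Let $k_1=\lfloor\eta n\rfloor$, $k_2=\lfloor(1-\eta)n\rfloor$, $m=\lceil2n\rceil$, and $b=Cn-K\log m$, with $K$ from Lemma~5. With $\Gamma=G_\tau-b1\{\widehat W=W\}$, optional stopping gives
\begin{equation}\label{eq:wald}
C\,\E[\tau]\ge(1-\epsilon)b+\E[\Gamma].
\end{equation}
Let $\Omega$ be the least nonnegative value of $G_k-b$ over the multiples $k$ of $d$ in $[k_2,m]$. Set $\Omega=\infty$ if there is none or if $H_{k_2}>\delta m$.

Let $\mathcal E$ be the event that the conclusions of Lemma~5 hold and $G_k\ge3Ck/4$ for all $k\ge k_1$. Azuma's inequality gives $\Pp[\mathcal E^c]=O(n^{-2})$ and $\E[\inf_kG_k]\ge-O(1)$. On $\mathcal E$, correct decoding requires $\tau\ge k_2$, so $\Gamma=G_\tau$ if $\tau\le k_1$. On $\mathcal E\cap\{\tau>k_1\}$ there are four cases:
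\begin{enumerate}[\quad 1)]
\item If decoding fails, then $\Gamma\ge3Ck_1/4$.
\item If it succeeds after time $m$, then $\Gamma\ge Cn/2$.
\item If it succeeds by time $m$ and $H_{k_2}>\delta m$, then $\Gamma\ge c\delta^2m$ by \eqref{eq:conv}.
\item Otherwise $\Gamma\ge\Omega$, again by \eqref{eq:conv}.
\end{enumerate}
Since $\Gamma\ge\inf_kG_k-b$ always, there is a $\kappa=\kappa(\eta)>0$ such that
\begin{equation}\label{eq:over}
\E[\Gamma]\ge\E\big[1\{\tau>k_1\}\min\{\kappa n,\Omega\}\big]-O(1).
\end{equation}

We next show that, uniformly in the conditioning,
\begin{equation}\label{eq:cond}
\E[\min\{\kappa n,\Omega\}|\mathcal F_{k_1}]\ge(1-O(\eta)-o(1))Cd\psi(s_n).
\end{equation}
Given $\mathcal F_{k_1}$, the codeword is fixed. If $H_{k_2}>\delta m$, \eqref{eq:cond} holds because $d\psi(s_n)=o(n)$. Otherwise, for $k_2\le k\le m$, the variable $G_k-b$ is its mean $e_k=Ck+N_{k_1}-b$ plus a sum of independent bounded terms. By \eqref{eq:var}, its variance is at least $\rho^2Vn$, where $\rho=1-O(\eta)<1$. Its Berry--Esseen error is thus $O(n^{-1/2})$. Passing to subsequences, we need consider only two cases.

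\textit{Case $\inf s_n>0$:} Here $d=O(\sqrt n)$. For $0\le x<1$,
\begin{equation*}
\Pp[\Omega\le xCd]\le\sum_k\Pp[0\le G_k-b\le xCd],
\end{equation*}
where $k$ runs over the multiples of $d$ in $[k_2,m]$. For a large constant $K'$, the terms with $|e_k|>K'\sqrt{n\log n}$ sum to $o(1)$. There are $O(\sqrt{n\log n}/d)$ other terms, and their variances lie within $O(\sqrt{n\log n})$ of a common $v_*\ge\rho^2Vn$. Each is therefore within $O(\sqrt{(\log n)/n})$ of $\Pp[0\le e_k+\sqrt{v_*}Z\le xCd]$. These events are disjoint, and $(\log n)/d\to0$, so
\begin{equation*}
\Pp[\Omega\le xCd]\le\Pp\Big[\fr\Big(\frac{e_0+\sqrt{v_*}Z}{Cd}\Big)\le x\Big]+o(1).
\end{equation*}
Integrating over $x$ gives $\E[\min\{Cd,\Omega\}]\ge Cd(\psi(\rho s_n)-o(1))$. Since $\psi(\rho s_n)\ge\rho\psi(s_n)$ and $Cd\le\kappa n$ eventually, \eqref{eq:cond} follows.

\textit{Case $s_n\to0$:} Put $y=(1-\eta)\sqrt{2\log(1/s_n)}$, and let $k\in d\mathbb Z$ minimize $|e_k|$. By the maximal Hoeffding inequality, except with probability $2e^{-c'/s_n^2}$ for a constant $c'>0$, every other multiple $k'$ of $d$ in $[k_2,m]$ has $|G_{k'}-b|\ge Cd/4$.

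If $k\notin[k_2,m]$ or $e_k\le y\rho\sqrt{Vn}$, it follows that
\begin{equation*}
\Pp[\Omega\ge Cd/4]\ge\Phi(-y)-O(n^{-1/2})-2e^{-c'/s_n^2}.
\end{equation*}
As $d=O(n)$, we have $n^{-1/2}=O(s_n)$. The right side is thus $s_n^{(1-\eta)^2+o(1)}\gg\psi(s_n)$, while $\min\{\kappa n,Cd/4\}$ is of order $d$. This gives \eqref{eq:cond}.

Otherwise, Chebyshev's inequality gives $G_k-b\ge(1-\eta)y\rho\sqrt{Vn}$ with probability $1-o(1)$. This level is $o(d)$, so it also bounds $\min\{\kappa n,\Omega\}$ from below with probability $1-o(1)$. By Lemma~3 it is asymptotic to $(1-\eta)^2\rho\,Cd\psi(s_n)$, which again gives \eqref{eq:cond}.

Finally, $\{\tau>k_1\}$ lies in $\mathcal F_{k_1}$ and has probability at least $1-\epsilon-O(n^{-2})$. Combining \eqref{eq:wald}--\eqref{eq:cond} and letting $\eta\to0$ proves \eqref{eq:goal}.\hfill$\blacksquare$

\noindent Remarks:
\begin{enumerate}[\quad 1)]
\item The derivation of \eqref{eq:feas} applies to every real $a$, and it forces $\Phi(a)\ge1-\epsilon$. Theorem~1 thus covers every feasible $a$ except the endpoint.
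\item By \eqref{eq:strict}, the limiting ATR tends to $C/(1-\epsilon)$ as $a\to\infty$. This is the value without a deadline~\cite{PPV11}.
\item For fixed $\epsilon$, the relative loss in \eqref{eq:period} is asymptotic to $1/(2l)$ if $\log l\ll d\ll l$, and to $C^{-1}\sqrt{V\log(d/l)/L}=o(1/l)$ if $d\gg l$.
\item For $\epsilon=l^{-2}$ and $\log l\ll d\ll l$, \eqref{eq:period} gives $C-\mathcal T^*\sim C/(2l)$.
\item Theorem~2 does not cover fixed $d$, where the logarithmic terms that we discarded are no longer negligible. Theorem~1 does cover fixed $d$.
\end{enumerate}

\section{Illustrative Results}
Consider the binary symmetric channel with crossover probability $0.11$, the example of \cite{Kim}. In natural units, $C\approx0.347$ and $V=\bar V\approx0.428$. By Theorem~1, a single stop signal attains the same limiting ATR as full feedback.

Take $a=1$ and $\epsilon=0.2$. Mixing a block code with a stop at time zero gives a limiting ATR of about $1.052\,C$. The one-checkpoint rule \eqref{eq:check} with $x=1$ has $p\approx0.8146$ and $t\approx0.9607$, and already gives about $1.060\,C$. Mixtures of the rules obtained from \eqref{eq:dp} approach the optimum as $J$ grows. These figures are limits. The construction in Lemma~1 uses very many levels, and we claim no gain at short lengths.

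For this channel, the approximation in \cite{Kim} charges $\log(1.78)/l\approx0.577/l$ nats per channel use for periodic decoding. Under \eqref{eq:regime}, the exact leading charge is $C\psi(s)/((1-\epsilon)l)$ with $s\approx1.89\sqrt{l/d}$. For $\epsilon=10^{-3}$, this is at most $0.174/l$.

\section{Conclusions}
For DMCs with positive dispersion and $\epsilon<1/2$, we determined the limiting ATR of VLF codes carrying $CL-a\sqrt{VL}$ nats under a strict deadline, for every $a>\Phi^{-1}(1-\epsilon)$. It is given by an optimal stopping problem and is attained by codes that reveal their information density to the receiver. Under condition \eqref{eq:regime}, we also found the exact leading cost of periodic decoding. The speed of convergence in Lemma~1, and hence the lengths at which early abandonment helps, remains open.

\end{document}
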